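# Sharp Laws for Oversmoothing at Every Depth in the Contextual Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Chen, Wang and Jadbabaie explained oversmoothing on the Contextual Stochastic Block Model (CSBM) as a competition between a mixing effect and a denoising effect. Their main theorems estimate both effects for a bounded number of layers. We determine both to leading order, for all depths and all nodes simultaneously, when the edge probabilities are $\omega(\log N/N)$. The formulas involve ballot and Catalan numbers. For average degree $d=N^{o(1)}$ above the Kesten–Stigum threshold, the depth that maximizes the z-score takes one of two explicit consecutive values and equals $\log N/\log(d/4)+O(1)$. Below the threshold it is bounded, and we find its order throughout the transition. For strong communities, we show that the misclassification rate jumps from $o(1)$ to $1/2$ in a single layer, at an explicit random depth.

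## 1 Introduction

A Graph Neural Network (GNN) updates each node by aggregating over its neighbors. Repeated aggregation eventually makes the classes hard to distinguish, which is known as *oversmoothing* [2, 3]. Wu et al. [1] studied when this begins on a two-class CSBM with $N$ nodes and average degree $d$. They measured *mixing* by the gap between the class means and *denoising* by the variance of a node's representation.

Let $\lambda=(p-q)/(p+q)$, where $p$ and $q$ are the edge probabilities within and between classes. For a bounded number $n$ of layers, Theorem 1 of [1] states that the normalized gap is $\lambda^n+O(d^{-1/2})$. Their Theorem 2 gives the order $d^{-n}$ for the variance, up to depth-dependent constants, as long as this exceeds the floor $1/N$. Combining these estimates with the diameter of the graph, they argue that the best depth is $O(\log N/\log\log N)$. That depth can diverge, however, and their variance bounds for growing $n$ rest on a tree approximation and do not match. Two questions remain.

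> *What are the mixing and denoising effects once a node's receptive field is far from a tree?*
>
> *At exactly which layer does oversmoothing start, and at which layer does classification fail?*

**This paper makes three contributions.**

- We find the mean gap and the variance of every node to leading order, with no restriction on the depth (Theorems 1 and 2). The communities may be arbitrarily weak.
- We locate the optimal depth to within two values above the Kesten–Stigum threshold, and up to constant factors near and below it (Theorem 3).
- For strong communities, we prove that the z-score predicts the actual misclassification rate, and we identify the layer at which accuracy collapses (Proposition 1).

## 2 Additional Related Work

**Oversmoothing at finite depth.** Keriven [4] showed that a finite amount of smoothing helps on latent space graphs. Chen et al. [5] bound the variance by $4(n+1)9^n(d+1)^{-n}$ for convolution with self-loops, provided that the $n$-hop neighborhood is a regular tree. The optimal depth in the CSBM lies outside the tree-like range.

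**Depth on CSBMs.** Vinas and Amini [6] find the order of the signal-to-noise ratio of $A^nX$ at fixed or slowly growing depth. They also observe that the representations in [1] are Gaussian mixtures unless the graph is fixed, which motivates Proposition 1. The papers [7, 8] analyze convolutions from which the top eigenvector has been removed, and [9] gives statistical physics predictions. Baranwal [10] proves a Kesten–Stigum dichotomy at bounded degree, for a classifier on the limiting tree that attenuates distant messages. We study the ordinary convolution on the finite graph.

**Random walks and random matrices.** The closest mathematical result is that of Lubetzky and Peres [11]. They find the $L^2$ mixing time of fixed-degree Ramanujan graphs to within $O(\log\log N)$, and the scale $\log N/\log(d/4)$ is the large-degree form of their answer. We need a $1+o(1)$ estimate on an irregular graph with a possible outlying eigenvalue. Our proofs borrow Carne's Chebyshev expansion [12], the comparison with broadcasting on a tree [13], the resolvent description of outliers [14], and the leave-one-out method [15].

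## 3 Problem Setting and Main Results

All proofs are in the appendices.

### 3.1 Notations

Let $A$ be the adjacency matrix of a simple graph on $[N]$. Write $d_v$ for the degrees, $D=\operatorname{diag}(d_v)$, $P=D^{-1}A$, and $\pi_v=d_v/\sum_wd_w$. Limits are taken as $N\to\infty$, and $c,C$ denote positive constants.

The *ballot number* $b_{n,j}$ counts nonnegative paths from $0$ to $j$ with $n$ steps in $\{\pm1\}$. The Catalan numbers are $\mathrm{Cat}_n=b_{2n,0}\asymp4^n(n+1)^{-3/2}$.

### 3.2 Theoretical Analysis Framework

**The model.** There are two classes of size $N/2$, with labels $y_v=-1$ on $\mathcal C_1$ and $y_v=1$ on $\mathcal C_2$. Edges appear independently, with probability $p$ within classes and $q$ between them. The features $X_v\sim\mathcal N(\mu_i,\sigma^2)$, $v\in\mathcal C_i$, are independent of each other and of the graph, and $\mu_1<\mu_2$.

**Assumption 1.** $p>q=\omega(\log N/N)$, and $p$ is bounded away from $1$.

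This is the assumption of [1], apart from the exclusion of $p\to1$. It is in force throughout. Set

$$d=\frac{N(p+q)}2,\qquad s^2=\frac1d-\frac{1+\lambda^2}{N},\qquad \theta=\frac\lambda s,\qquad L=\frac{\log N}{\log d},$$

$$\Lambda=\begin{cases}\lambda+s^2/\lambda,&\theta\ge1,\\ 2s,&\theta<1.\end{cases}$$

Since $d^2s^2=\frac N2[p(1-p)+q(1-q)]$, we have $s\asymp d^{-1/2}$. For $d=o(N)$ we have $\theta^2\sim d\lambda^2$, so $\theta=1$ is the Kesten–Stigum threshold.

**Means, variances and z-scores.** Given $A$, the output $h^{(n)}=P^nX$ of $n$ convolutions is Gaussian. Let $\mu_i^{(n)}$ be its conditional mean averaged over $\mathcal C_i$, and let $(\sigma_v^{(n)})^2$ be its conditional variance at $v$. Then

$$g_n:=\frac{\mu_2^{(n)}-\mu_1^{(n)}}{\mu_2-\mu_1}=\frac{y^\top P^ny}{N},\qquad (\sigma_v^{(n)})^2=\sigma^2\sum_wP^n(v,w)^2 .$$

Following [1], the z-score is $z_v^{(n)}=(\mu_2^{(n)}-\mu_1^{(n)})/(2\sigma_v^{(n)})$. Its initial value $z^{(0)}$ does not depend on $v$. For a given node, $n^\star$ denotes any maximizer of $z_v^{(n)}$, and $n_0$ is the last depth with $z_v^{(n)}\ge z^{(0)}$.

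### 3.3 Main Results

The mixing effect is described by

$$\gamma_n=\sum_{j=0}^nb_{n,j}\lambda^js^{n-j}.$$

**Theorem 1.** *Fix $r,K>0$. There is a sequence $\varepsilon_N\to0$ such that, with probability $1-O(N^{-r})$, for all $n\ge0$,*

$$|g_n-\gamma_n|\le\varepsilon_N\left(\gamma_n+\frac{(2s)^n}{(n+1)^{3/2}}\right)+N^{-K}.$$

If $n$ is even or $\theta$ is bounded away from zero, the second term in parentheses is $O(\gamma_n)$. Then $g_n\sim\gamma_n$ until the gap falls below any prescribed power of $1/N$. The approximation $\lambda^n$ of [1] is the term $j=n$. For bounded $\theta$, it is too small by a factor exponential in $n$.

The denoising effect is described by

$$V_n=\mathrm{Cat}_n\,s^{2n}+\frac{1+\lambda^{2n}}N .$$

**Theorem 2.** *Fix $r>0$. There is a sequence $\varepsilon_N\to0$ such that, with probability $1-O(N^{-r})$,*

$$\sup_{n\ge0}\ \max_{v\in[N]}\left|\frac{(\sigma_v^{(n)})^2}{\sigma^2V_n}-1\right|\le\varepsilon_N .$$

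The condition $d=\omega(\log N)$ is necessary. At $n=1$ the theorem says that all degrees are $(1+o(1))d$, which fails for $d=O(\log N)$.

Dividing the two estimates, with $K=1$, gives the whole z-score curve.

**Corollary 1.** *Let $\zeta_n=\gamma_n/\sqrt{V_n}$. With probability $1-O(N^{-r})$, uniformly in $n$ and $v$,*

$$z_v^{(n)}/z^{(0)}=(1+o(1))\zeta_n+o(1).$$

**Why do tree counts remain correct at these depths?** For $n=O(L)$, the monomial $x^n$ can be approximated on the relevant spectral interval by a polynomial of degree $L/20$. The error is $e^{-\Omega(L)}$ relative to its maximum. This polynomial sees only neighborhoods that are almost trees. Knowing the interval only up to a factor $1+o(1)$ costs $e^{o(L)}$, which the approximation error absorbs.

## 4 The effects of community strength on oversmoothing

We now optimize the curve in the regime $L\to\infty$.

**Theorem 3.** *Let $d=N^{o(1)}$ and fix $r,c>0$. With probability $1-O(N^{-r})$, the following hold at every node.*

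*(a) Suppose $\theta\ge1+c$ and $\lambda\le1-c$. Let $\bar n=\min\{n:N\lambda^2\mathrm{Cat}_ns^{2n+1}\le1\}$. Then*

$$n^\star\in\{\bar n,\bar n+1\},\qquad \bar n=\frac{\log N}{\log(d/4)}+O(1),\qquad n_0=\frac{\log N}{2\log(1/\Lambda)}+O(1).$$

*(b) Suppose $\theta\le2$. With the convention $1/0=\infty$,*

$$1+n^\star\asymp\min\{L,(1-\theta)_+^{-2}\},\qquad 1+n_0\asymp\min\{L,(1-\theta)_+^{-8/3}\}.$$

In case (a), $n^\star-L=(\log4+o(1))\log N/\log^2d+O(1)$. For polylogarithmic degree, the z-score therefore keeps improving for an unbounded number of layers after $d^n$ reaches $N$.

To connect this with classification, let $\mathrm{err}(n)$ be the fraction of nodes misclassified by the rule of [1], which thresholds $h^{(n)}$ at $(\mu_1+\mu_2)/2$. Let $\Phi$ be the standard Gaussian distribution function.

**Proposition 1.** *Suppose $\theta\to\infty$, $\lambda\le1-c$ and $z^{(0)}=O(1)$.*

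*(a) With probability $1-O(N^{-r})$, we have $\mathbb E[\mathrm{err}(n)\mid A]=1-\Phi(z^{(0)}\zeta_n)+o(1)$ uniformly in $n$.*

*(b) If $z^{(0)}$ is a fixed positive constant, there is a standard Gaussian variable $Z$ such that*

$$\sup_{n\ge1}\left|\mathrm{err}(n)-\tfrac12\mathbf 1\{n>\tau\}\right|\to0\ \text{ in probability},\qquad \tau=\frac{\log(z^{(0)}\sqrt N/|Z|)}{\log(1/\Lambda)}.$$

For constant $\lambda$ and $z^{(0)}$, almost all nodes thus remain correctly classified for $\Theta(\log N)$ layers, long after the z-score has peaked.

## 5 Discussion

Walks that backtrack change both effects of graph convolution. They slow denoising by a factor tending to $4$ per layer, and they change the decay rate of the mean gap from $\lambda$ to $\Lambda$.

We give no rate for $\varepsilon_N$. Also, $n^\star$ and $n_0$ are defined through the z-score, as in [1]. For bounded $\theta$, the conditional means vary within each class, and we do not claim that $n^\star$ minimizes the classification error. Determining that minimizer, and treating $d=O(\log N)$, are natural next problems.

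## References

[1] X. Wu, Z. Chen, W. Wang, A. Jadbabaie. A non-asymptotic analysis of oversmoothing in graph neural networks. ICLR, 2023.

[2] Q. Li, Z. Han, X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. AAAI, 2018.

[3] K. Oono, T. Suzuki. Graph neural networks exponentially lose expressive power for node classification. ICLR, 2020.

[4] N. Keriven. Not too little, not too much: a theoretical analysis of graph (over)smoothing. NeurIPS, 2022.

[5] J. Chen, J. Schmidt-Hieber, C. Donnat, O. Klopp. Understanding the effect of GCN convolutions in regression tasks. AISTATS, 2025.

[6] L. Vinas, A. Amini. Sharp bounds for poly-GNNs and the effect of graph noise. arXiv:2407.19567.

[7] R. Wang, A. Baranwal, K. Fountoulakis. Analysis of corrected graph convolutions. NeurIPS, 2024.

[8] Q. Chen, W. Li, M. Qin, J. Hou. A spectral theory of normalized corrected GNN propagation. arXiv:2606.23572.

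[9] O. Duranthon, L. Zdeborová. Statistical physics analysis of graph neural networks: approaching optimality in the contextual stochastic block model. arXiv:2503.01361.

[10] A. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676.

[11] E. Lubetzky, Y. Peres. Cutoff on all Ramanujan graphs. Geom. Funct. Anal. 26, 2016.

[12] T. K. Carne. A transmutation formula for Markov chains. Bull. Sci. Math. 109, 1985.

[13] E. Mossel, J. Neeman, A. Sly. Reconstruction and estimation in the planted partition model. Probab. Theory Related Fields 162, 2015.

[14] F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Adv. Math. 227, 2011.

[15] E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. Ann. Statist. 48, 2020.

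[16] R. Latała, R. van Handel, P. Youssef. The dimension-free structure of nonhomogeneous random matrices. Invent. Math. 214, 2018.

## A Auxiliary results

"With high probability" (w.h.p.) means with probability $1-O(N^{-r})$, for arbitrary fixed $r$. Our claims can be checked along subsequences, so we assume that $\lambda,\theta,L$ converge in $[0,\infty]$.

The estimates in this appendix define an event of high probability. To prove a uniform statement on that event, it suffices to consider an arbitrary sequence of graphs in it, nodes $v$ and depths $n$. We again pass to subsequences when distinguishing cases.

### A.1 Ballot numbers

For $m=(n-j)/2$ a nonnegative integer, the standard formulas are

$$b_{n,j}=\binom nm-\binom n{m-1}=\frac{j+1}{n+1}\binom{n+1}m=\sum_{k_0+\dots+k_j=m}\ \prod_{i=0}^j\mathrm{Cat}_{k_i}.\tag{1}$$

In particular $b_{2n,j}\le(j+1)\mathrm{Cat}_n$. The binomial theorem gives $\gamma_n\le\Lambda^n$ for all $\theta$. For $\theta\ge1$ it also gives

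$$\gamma_n\ge\frac{\Lambda^n}{2n+2},\qquad \gamma_n=(1-\theta^{-2})\Lambda^n+O((2s)^n).\tag{2}$$

The first bound uses $b_{n,j}\ge\binom nm/(n+1)$. For the second, extend the first formula in (1) to negative $j$.

### A.2 The spectrum

Put $\bar u=\mathbf 1/\sqrt N$ and $u=y/\sqrt N$. Define $W$ and $\hat W$ by

$$A=d(\bar u\bar u^\top+\lambda uu^\top)+W,\qquad \hat W=W/(ds).$$

Bernstein's inequality gives, w.h.p. and for all $v$,

$$\begin{gathered}d_v=(1+o(1))d,\qquad (Ay)_v=d(\lambda y_v+o(1)),\\ \pi^\top y=o(N^{-1/2}),\qquad \langle y,(P-\lambda)y\rangle_\pi=O((1-\lambda)N^{-1/2}).\end{gathered}\tag{3}$$

For the last estimate, $\sum_{v,w}A_{vw}(y_vy_w-\lambda)$ has mean $O(Nq)$ and variance $O(N^2q)$, while $(1-\lambda)d=Nq$.

Let $\rho$ be the semicircle law on $[-2,2]$ and $\mathfrak m(z)=\int(z-t)^{-1}\rho(dt)$. Its moments are $b_{k,0}$, and $\mathfrak m+1/\mathfrak m=z$.

**Lemma 1.** *W.h.p., $\|\hat W\|\le2+o(1)$, and for each fixed continuous $f$,*

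$$x^\top f(\hat W)x'=\langle x,x'\rangle\int f\,d\rho+o(1)$$

*uniformly over $x,x'\in\{e_1,\dots,e_N,\bar u,u\}$.*

*Proof.* The diagonal of $\hat W$ has norm $o(1)$, so we discard it. We use the following result from [16, Section 4]. A symmetric matrix with independent centered entries bounded by $1$, whose variances sum to at most $\Sigma^2$ in each row, has norm exceeding $2(1+\epsilon)\Sigma+t$ with probability at most $Ne^{-c_\epsilon t^2}$. Taking $\Sigma=ds$ gives the norm bound.

For fixed $k$, expand a row of $\mathbb EW^k$ into walks. A walk contributes only if it uses each of its edges at least twice. Walks with $a$ distinct edges and $b\le a$ new vertices contribute $O(N^bp^a)$ in absolute value. This is $o(d^{k/2})$ unless $a=b=k/2$. The remaining walks traverse a tree twice and are closed. They have $b_{k,0}$ shapes, each contributing $(1+o(1))(ds)^k$. Hence $\|\mathbb E\hat W^k-b_{k,0}I\|\to0$. So the expected spectral measure at any deterministic unit vector $x$ tends to $\rho$.

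For $z\in[4,5]$, consider

$$\sup_{\|x''\|\le1}\{2x^\top x''-x''^\top(z-\hat W)x''\}.$$

This is a convex, $O(d^{-1/2})$-Lipschitz function of the edge indicators. It equals $x^\top(z-\hat W)^{-1}x$ when $\|\hat W\|\le3$. By Talagrand's convex concentration inequality, it deviates from its median by $t$ with probability at most $4e^{-cdt^2}$. It therefore equals $\mathfrak m(z)+o(1)$ w.h.p., simultaneously for polynomially many $x$ and a grid of $N$ values of $z$. For measures on $[-3,3]$, this implies weak convergence. Polarization finishes the proof. ∎

Let $M=D^{-1/2}AD^{-1/2}$ have eigenvalues $1=\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $\phi_i$, with $\phi_1(v)=\sqrt{\pi_v}$. Put $\Pi=I-\bar u\bar u^\top$.

**Lemma 2.** *W.h.p. the following hold.*

*(a) $M-\phi_1\phi_1^\top=s\Pi\hat W\Pi+\lambda uu^\top+o(s+\lambda)$ in operator norm.*

*(b) $\max_{i\ge3}|\lambda_i|\le(2+o(1))s$ and $|\lambda_2|\le(1+o(1))\Lambda$.*

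*(c) The spectral measure of $M/s$ at $e_v$ tends weakly to $\rho$, uniformly in $v$.*

*(d) If $\theta\to\infty$, then $\|\phi_2-u\|\to0$ for a suitable sign of $\phi_2$, and*

$$\lambda_2=\lambda+O\big(s^2/\lambda+(1-\lambda)N^{-1/2}\big).$$

*Proof.* (a) The matrix $B=A-A\mathbf 1\mathbf 1^\top A/(\mathbf 1^\top A\mathbf 1)$ annihilates $\mathbf 1$, so $B=\Pi B\Pi$. Since $\|\Pi A\mathbf 1\|^2=O(Nd)$, we get $B=\Pi A\Pi+O(1)$. Now use $M-\phi_1\phi_1^\top=D^{-1/2}BD^{-1/2}$ and (3).

(b) Write $M/s=H+J$, where $H=D^{-1/2}WD^{-1/2}/s=\hat W+o(1)$ and $J\succeq0$ has rank two. Weyl's inequalities give the first bound. The second follows from (a) if $\theta\to\infty$. Otherwise fix $z>\lim\Lambda/s$. Then

$$\theta u^\top(z-\hat W)^{-1}u\to(\lim\theta)\,\mathfrak m(z)<1.$$

Thus $\hat W+\theta uu^\top\prec zI$, and (a) applies again.

(c) The projection onto the range of $J$ is $\Pi_J=\bar u\bar u^\top+uu^\top+o(1)$. Fix a nonreal $z$ and put $x=(z-H)^{-1}e_v$. Lemma 1 gives $\|\Pi_Jx\|\to0$. Hence $(z-M/s)(x-\Pi_Jx)=e_v+o(1)$, and so $(z-M/s)^{-1}_{vv}=x_v+o(1)\to\mathfrak m(z)$.

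(d) The eigenvector claim follows from (a). Let $\nu$ be the normalized spectral measure of $P$ in $L^2(\pi)$ at $y-(\pi^\top y)\mathbf 1$. By (3), its mean is $a=\lambda+O((1-\lambda)N^{-1/2})$. Its variance is $O(s^2)$, because $(A-\lambda D)y=Wy-\lambda\operatorname{diag}(W\mathbf 1)y$. It is supported on $[-3s,3s]\cup\{\lambda_2\}$, where $(\lambda_2-t)(t-3s)\le0$. Integrating gives Temple's inequality,

$$0\le(\lambda_2-a)(a-3s)\le\operatorname{Var}(\nu).\qquad∎$$

### A.3 The second eigenvector

**Lemma 3.** *W.h.p., if $\lambda_2\ge(2+c)s$ for a fixed $c>0$, then:*

*(a) $N\|\phi_2\|_\infty^2=O(d^2e^{\sqrt{\log N}})$;*

*(b) $N\|\phi_2\|_\infty^2=O(\lambda_2^{-2})$ if $\lambda_2d/\log N\to\infty$;*

*(c) $\|\sqrt N\phi_2-y\|_\infty\to0$ if $\lambda$ is bounded away from zero.*

*Proof.* Delete a node $v$. Let $d'_w$ and $M'$ be the degrees and normalized adjacency matrix of the remaining graph. Let $\psi_1\propto(\sqrt{d'_w})_w$ and $\psi$ be its top two orthonormal eigenvectors, with $\psi^\top u\ge0$, where $u$ is restricted to the remaining nodes. These are independent of the edges at $v$. Chernoff's bound gives w.h.p., for all $v$ and $f\in\{\psi,\psi-u\}$,

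$$\sum_{w\sim v}|f(w)|\le C\big(d\|f\|_2/\sqrt N+\|f\|_\infty\log N\big).\tag{4}$$

Put $t^2=2de^{\sqrt{\log N}}$. The conditional expected number of neighbors with $|\psi(w)|>t/\sqrt N$ is at most $pN/t^2\le e^{-\sqrt{\log N}}$. There are $k$ or more with probability at most $e^{-k\sqrt{\log N}}$. So w.h.p., for all $v$,

$$\sum_{w\sim v}|\psi(w)|\le C\big(dt/\sqrt N+\|\psi\|_\infty\sqrt{\log N}\big).\tag{5}$$

The minor of $M$ obtained by deleting $v$ is $EM'E$, where $E=\operatorname{diag}(\sqrt{d'_w/d_w})=I+O(1/d)$. By interlacing, all but the top two eigenvalues of $M'$ have modulus at most $(2+o(1))s$. Let $G$ be the inverse of $\lambda_2-M'$ on $\{\psi_1,\psi\}^\perp$, extended by zero. Then $\|G\|=O(1/\lambda_2)$.

Put $\beta_w=A_{vw}/\sqrt{d_vd'_w}$, so that $\|\beta\|=O(s)$. For nonreal $z$, the Schur complement formula and Lemma 2(c) give

$$s^{-2}\beta^\top(z-M'/s)^{-1}\beta\to z-1/\mathfrak m(z)=\mathfrak m(z).$$

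The spectral measure of $M'/s$ at $\beta/s$ thus tends vaguely to $\rho$. Consequently

$$0\le\beta^\top G\beta\le s(\mathfrak m(2+c)+o(1))\le\lambda_2/2.\tag{6}$$

Write $\phi=\phi_2$ and $\chi=E\,\phi|_{[N]\setminus v}$. The eigenvalue equation becomes

$$\lambda_2\phi(v)=\beta^\top\chi,\qquad(\lambda_2-M')\chi=\phi(v)\beta-\lambda_2(E^{-2}-I)\chi .$$

Here $\|(E^{-2}-I)\chi\|=O(s\|\phi\|_\infty)$, since $E^{-2}-I=\operatorname{diag}(A_{vw}/d'_w)$. Decompose $\chi=c_1\psi_1+c_2\psi+\chi_\perp$ orthogonally, so that $|c_i|\le1$. Then

$$\|\chi_\perp-\phi(v)G\beta\|=O(s\|\phi\|_\infty).$$

In particular, $\|\chi_\perp\|_2$ and $\|c_2\psi\|_\infty$ are $O(\|\phi\|_\infty)$. Substituting into $\lambda_2\phi(v)=\beta^\top\chi$ and using (6),

$$\lambda_2|\phi(v)|\le C\Big(N^{-1/2}+d^{-1}\sum_{w\sim v}|c_2\psi(w)|+d^{-1}\|\phi\|_\infty\Big).$$

Choose $v$ to maximize $|\phi(v)|$. Then (5) gives (a), because $\sqrt{\log N}/d=o(s)$, and (4) gives (b).

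For (c), let $v$ be arbitrary. Part (b) and Lemma 2(d) give $\|\chi-u\|\to0$ and $\|\chi_\perp\|=O(N^{-1/2})$. Hence $c_1\to0$, $c_2\to1$, $\|\psi-u\|_2\to0$ and $\|\psi\|_\infty=O(N^{-1/2})$. By (4) and (3),

$$\lambda_2\phi(v)=\beta^\top u+o(N^{-1/2})=(\lambda y_v+o(1))/\sqrt N.\qquad∎$$

### A.4 Walks on the covering tree

In this subsection $L\to\infty$, so $d=N^{o(1)}$. Put $\ell=\lfloor L/20\rfloor$, and let $B_k(v)$ be the ball of radius $k$. If all degrees are at most $2d$, then $|B_\ell(v)|\le N^{1/10}$.

Let $T_v$ be the universal cover rooted at $v$, that is, the tree of nonbacktracking paths from $v$. Functions on the graph lift to $T_v$. Let $Y_k$ be simple random walk on $T_v$ from the root, and let $|Y_k|$ be its distance from the root. Define

$$a_k=\frac1N\sum_v\mathbb E_v\lambda^{|Y_k|},\qquad \xi(w)=\log(d/d_w).$$

**Lemma 4.** *W.h.p. the following hold.*

*(a) Each $B_\ell(v)$ induces a tree with at most $r_0=\lceil2r+2\rceil$ additional edges.*

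*(b) $\|P(\xi^2)\|_\infty+\|P^2\xi\|_\infty=O(1/d)$.*

*(c) $|g_k-a_k|\le N^{-1/4}$ for all $k\le\ell$.*

*Proof.* (a) Reveal a breadth-first spanning tree of the ball. If it has at most $N^{1/10}$ nodes, its unexamined pairs contain $r_0$ edges with probability at most $(N^{1/5}p)^{r_0}\le N^{-r-1}$.

(b) Put $\Delta_w=d_w-d$, so that $\xi=-\Delta/d+O(\Delta^2/d^2)$. It suffices to prove $P(\Delta^2)=O(d)$ and $P^2\Delta=O(1)$.

Reveal $B_1(v)$. For $w\sim v$, let $d''_w$ count the neighbors of $w$ outside this ball. These counts are conditionally independent with means $d+O(1)$, and $d_w=d''_w+O(1)$ on the event in (a). By Bernstein's inequality, the variables $\min\{(d''_w-d)^2,d^2\}/d$ have uniformly exponential tails. Their sum is therefore $O(d)$ except with probability $e^{-d}$. With (3), this gives the first bound.

Next reveal all pairs meeting $B_1(v)$. This determines $B_2(v)$ and $P^2(v,\cdot)$. By (a) and (3), we may assume that $P^2(v,B_1(v))=O(1/d)$ and that each node at distance two has weight $O(d^{-2})$. Up to $O(1)$, the degree of such a node is its number of neighbors outside $B_2(v)$. These counts are independent with means $d+O(1)$. Their weighted sum has variance $O(1/d)$, and each edge contributes $O(d^{-2})$ to it. Bernstein's inequality gives the second bound except with probability $2e^{-cd}$.

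(c) Let $F_v=y_v(P^ky)_v-\mathbb E_v\lambda^{|Y_k|}$, with $F_v=0$ for isolated nodes. To compute $\mathbb E\sum_vF_v$, we may take $y$ to be a uniformly random balanced labeling.

Reveal all pairs meeting $B_{k-1}(v)$. With probability $1-O(N^{-1/2})$, the revealed edges form a tree on $m\le N^{1/10}$ nodes. Each labeling of these nodes has prior probability $2^{-m}e^{O(m^2/N)}$. By balance, the likelihood of the revealed non-edges is constant up to a factor $e^{O(m^2p)}$. Each edge $ww'$ has likelihood proportional to $1+\lambda y_wy_{w'}$.

The posterior is thus within total variation $O(N^{-1/2})$ of the *broadcast law*. Under this law the root sign is uniform, and the products of signs across edges are independent with mean $\lambda$. It satisfies $\mathbb Ey_vy_w=\lambda^{\operatorname{dist}(v,w)}$. So $\bar F=N^{-1}\sum_vF_v$ has mean $O(N^{-1/2})$.

Now fix $y$, and group the edge indicators into $N$ independent blocks by their larger endpoint. If two graphs of maximum degree at most $2d$ differ in $j$ blocks, their values of $\bar F$ differ by $O(jN^{-9/10})$. Extend $\bar F$ from this set of graphs to a bounded function with the same Lipschitz constant. McDiarmid's inequality bounds the probability of a deviation $N^{-1/4}/2$ by $2e^{-cN^{3/10}}$. A union bound over $k$ completes the proof. ∎

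The next lemma shows that degree fluctuations do not accumulate along the walk.

**Lemma 5.** *Under (3) and Lemma 4(b), for $1\le n=o(d)$ and uniformly in $v,j$,*

$$\mathbb P_v(|Y_n|=j)=\big(1+O(\sqrt{n/d})\big)\,b_{n,j}\,d^{-(n-j)/2}.$$

*Proof.* Fix a path $\mathbf h$ counted by $b_{n,j}$, with $m=(n-j)/2$ down-steps. Number its up-steps in time order. The *parent* $i^-$ of an up-step $i$ from height $t$ is the last earlier up-step ending at height $t$, or $0$ if $t=0$. Call $i$ *closed* if the path later returns to height $t$. Let $k_i$ be the number of closed steps with parent $i$, so that $\sum_{i\ge0}k_i=m$.

Let $U_0$ be the root of $T_v$, and successively let $U_i$ be a uniform child of $U_{i^-}$. The walk moves up with probability $1-O(1/d)$, and it moves down from $U_i$ with probability $e^{\xi(U_i)}/d$. So the probability that its heights follow $\mathbf h$ is

$$\mathbb P_v(\mathbf h)=e^{O(n/d)}d^{-m}\,\mathbb E\exp\Big(\sum_{i\text{ closed}}\xi(U_i)\Big).$$

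Put $\eta=P\xi$. By Lemma 4(b), $\|\eta\|_\infty=O(d^{-1/2})$ and $\|P\eta\|_\infty=O(1/d)$. The sum in the exponent equals $k_0\eta(v)+\sum_{i\ge1}I_i$, where

$$I_i=\mathbf 1\{i\text{ closed}\}\big(\xi(U_i)-\eta(U_{i^-})\big)+k_i\eta(U_i).$$

Averaging a function $f$ over the children of $w$ gives $Pf(w)+O(\|f\|_\infty/d)$. Therefore, conditionally on $U_0,\dots,U_{i-1}$,

$$\mathbb EI_i=O((1+k_i)/d),\qquad \mathbb Ee^{I_i}\le e^{C(1+k_i^2)/d}.$$

For the second bound, separate the two terms of $I_i$ by Cauchy–Schwarz. Use Taylor's formula and $P(\xi^2)=O(1/d)$ for the first term, and Hoeffding's lemma for the second.

Iterate this bound from above, and use Jensen's inequality from below. With $\epsilon=\sqrt{n/d}$ we obtain

$$|\log(d^m\mathbb P_v(\mathbf h))|\le C\epsilon\Big(1+\frac1n\sum_{i\ge0}k_i^2\Big).\tag{7}$$

It remains to average over $\mathbf h$. These paths encode ordered forests of $j+1$ plane trees with $m$ edges in total, and the $k_i$ are the offspring numbers. Let $\Gamma_0,\dots,\Gamma_{m+j}$ be independent with $\mathbb P(\Gamma_i=k)=2^{-k-1}$, and let $S$ be their sum. By the cycle lemma, the multiset $\{k_i\}$ of a uniform path has the law of $\{\Gamma_i\}$ given $S=m$.

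These conditional laws increase stochastically with the value of $S$, since they are the successive laws of a Pólya urn. Also $\mathbb P(S\ge m)\ge\mathbb P(S\ge m+j+1)=1/2$. For the increasing function $\Psi=\exp\big(\frac{C\epsilon}n\sum_i\min(\Gamma_i,n)^2\big)$, it follows that

$$\mathbb E[\Psi-1\mid S=m]\le2\,\mathbb E[\Psi-1]\le2\Big[\Big(1+\frac{C\epsilon}{n}\mathbb E\,\Gamma_0^2e^{C\epsilon\Gamma_0}\Big)^{n+1}-1\Big]=O(\epsilon).$$

Together with (7), this proves the lemma. ∎

**Lemma 6.** *Let $1\le n=O(L)$ and $R\ge s$. There is a polynomial $f$ of degree at most $\ell$ with $|f(x)-x^n|\le R^ne^{-\Omega(L)}$ on $[-R,R]$. The absolute values of its coefficients sum to at most $R^nN^{1/20}$.*

*Proof.* Let $S$ be a sum of $n$ independent uniform signs, and let $\mathsf T_k$ be the Chebyshev polynomials. Then $x^n=\mathbb E\,\mathsf T_{|S|}(x)$ [12]. Take

$$f(x)=R^n\,\mathbb E\big[\mathsf T_{|S|}(x/R);\,|S|\le\ell\big].$$

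The error is at most $2R^ne^{-\ell^2/(2n)}$. The coefficients of $\mathsf T_k$ have absolute sum at most $3^k$, and $(3/s)^\ell\le d^\ell\le N^{1/20}$. ∎

## B Proof of Theorem 1

The case $n=0$ is exact. Since $y^\top\mathbf 1=0$, the top eigenvalue does not contribute to $g_n$, and

$$g_n=\sum_{i\ge2}\alpha_i\lambda_i^n,\qquad \alpha_i=\langle D^{-1/2}u,\phi_i\rangle\langle\phi_i,D^{1/2}u\rangle,\qquad\sum_i|\alpha_i|\le2.\tag{8}$$

**Case 1: $n$ is fixed.** By Lemma 2(a),

$$g_n=u^\top(s\Pi\hat W\Pi+\lambda uu^\top)^nu+o((s+\lambda)^n).$$

Expand the power and each $\Pi$. Terms containing $\bar u$ are negligible, because $u^\top\hat W^k\bar u\to0$. By Lemma 1 and the last formula in (1), the other terms with $j$ factors $uu^\top$ sum to $(b_{n,j}+o(1))\lambda^js^{n-j}$. This suffices, since $(s+\lambda)^n=O(s^n+\gamma_n)$.

**Case 2: $L\to\infty$ and $n=O(L)$.** Here $n=o(d)$ and $(ds^2)^n\to1$, so Lemma 5 gives $a_n=(1+o(1))\gamma_n$. To compare $a_n$ with $g_n$, we first represent $(a_k)$ as a moment sequence.

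Choose $v\sim\pi$ and label $T_v$ by the broadcast law. Move the root to a uniform neighbor, keeping the labels. The broadcast law does not depend on the choice of root, so this Markov chain is reversible. Let $Q$ be its self-adjoint transition operator and $\varsigma$ the sign at the root. Then

$$a_k=\langle\varsigma/(N\pi_v),Q^k\varsigma\rangle .$$

Every down-step has probability at most $1/d_{\min}$. Hence, for some $R=(1+o(1))\Lambda$ and all $k$,

$$\langle\varsigma,Q^k\varsigma\rangle\le\sum_jb_{k,j}\lambda^jd_{\min}^{-(k-j)/2}\le R^k.$$

The spectral measure at $\varsigma$ is therefore supported on $[-R,R]$. So $(a_k)$ is the moment sequence of a signed measure on $[-R,R]$ with total variation at most $2$. By (8) and Lemma 2(b), the same holds for $(g_k)$, after enlarging $R$ by a factor $1+o(1)$.

Integrate the polynomial of Lemma 6 against both measures, and use Lemma 4(c):

$$|g_n-a_n|\le R^n\big(4e^{-\Omega(L)}+N^{-1/5}\big)\le\Lambda^ne^{-\Omega(L)}.$$

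For $\theta\ge1$ this is $o(\gamma_n)$ by (2). For $\theta<1$ it is $o((2s)^n(n+1)^{-3/2})$.

**Case 3: $n/L\to\infty$.** If $\theta\le d^{1/3}$, then $\Lambda=O(d^{-1/6})$, and $|g_n|+\gamma_n\le3(2\Lambda)^n\le N^{-K}$.

Suppose $\theta>d^{1/3}$. By (8), Lemma 2 and (2), we have $g_n\sim\lambda_2^n$ and $\gamma_n\sim\Lambda^n$. Put $n_K=\lceil(K+1)\log N/\log(1/\Lambda)\rceil$. It suffices to show

$$n_K|\lambda_2/\Lambda-1|\to0.\tag{9}$$

Indeed, this gives $g_n\sim\gamma_n$ for $n\le n_K$, and both are $O(N^{-K-1})$ for larger $n$.

Since $1-\lambda=Nq/d=\omega(\log N/d)$, we have $1-\Lambda\sim1-\lambda$. Thus $n_K=O(\log N/(1-\lambda))=o(d)$. By Lemma 2(d) and $\lambda\ge cN^{-1/6}$, the left side of (9) is $O(n_K\theta^{-2}+N^{-1/3}\log N)$. This tends to zero if $\lambda\ge1/2$ or $d\ge\log^2N$.

In the remaining case $d<\log^2N$, so Section A.4 applies. For $k\in\{3,4\}$ we have $\mathbb P_v(|Y_k|=k)=1-O(1/d)$. The terms of $\gamma_k$ with $j<k$ total $O(\lambda^k\theta^{-2})$, and Lemma 5 approximates them with relative error $O(d^{-1/2})$. Lemma 4(c) therefore gives $g_k=\gamma_k+O(\lambda^k/d)$.

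On the other hand, (8) gives $g_k=\alpha_2\lambda_2^k+O(s^k)$, and $s^k\le\lambda^k/d$. Dividing the two cases $k=4$ and $k=3$,

$$\lambda_2=(1+O(1/d))\frac{\gamma_4}{\gamma_3},\qquad \frac{\gamma_4}{\gamma_3}=s\,\frac{\theta^4+3\theta^2+2}{\theta^3+2\theta}=\Lambda .$$

As $n_K=o(d)$, this proves (9). ∎

## C Proof of Theorem 2

We may assume $n\ge2$, since $V_0=1+2/N$ and $V_1=1/d$. By (3),

$$\sum_wP^n(v,w)^2=\sum_wM^n(v,w)^2\,\frac{d_w}{d_v}=(1+o(1))\sum_i\lambda_i^{2n}\phi_i(v)^2 .$$

The term $i=1$ is $\pi_v\sim1/N$. Call $\lambda_2$ an *outlier* if $\lim\lambda_2/s>2$. Let $\mathcal B_n$ be the sum of the terms with $i\ge3$, together with the term $i=2$ when $\lambda_2$ is not an outlier.

**The outlier contributes $\lambda^{2n}/N+o(V_n)$.** If there is no outlier, Lemma 2(d) forces $\lambda\to0$, so $\lambda^{2n}/N=o(V_n)$.

If $\lambda$ is bounded away from zero, Lemma 2(d) gives $1-\lambda_2\sim1-\lambda$. Hence $\sup_n|\lambda_2^{2n}-\lambda^{2n}|\to0$, and Lemma 3(c) proves the claim.

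Finally, suppose that there is an outlier and $\lambda\to0$, so that $\lambda_2\to0$. If $d\ge\log^3N$, Lemma 3(b) bounds the contribution by $O(\lambda_2^{2n-2}/N)=o(1/N)$. Otherwise Lemma 3(a) bounds it by $\lambda_2^{2n}e^{2\sqrt{\log N}}/N$. This is $o(1/N)$ for $n\ge\sqrt{\log N}$. For smaller $n$ it is $o(s^{2n})$, since then $s^{2n}=N^{-o(1)}$.

**The rest satisfies $\mathcal B_n=\mathrm{Cat}_ns^{2n}+o(V_n)$.** For fixed $n$, apply Lemma 2(c) to a compactly supported continuous function that equals $x^{2n}$ near $[-2,2]$ and vanishes at the excluded eigenvalues of $M/s$. For $n\ge2L$, both $\mathcal B_n$ and $\mathrm{Cat}_ns^{2n}$ are at most $(9/d)^{2L}=o(1/N)$. We may thus assume $L\to\infty$ and $n\le2L$.

Form a graph $\tilde T$ from the subgraph induced by $B_\ell(v)$ as follows. For each edge leaving the ball, attach the tree of nonbacktracking paths that begin with that edge. Then $\tilde T$ covers the original graph, and its universal cover is $T_v$.

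By Lemma 4(a), $\tilde T$ is a tree with at most $r_0$ additional edges. Its normalized adjacency operator $\tilde M$ therefore has norm at most $(2\sqrt{d_{\max}}+r_0)/d_{\min}$. Choose $R=(2+o(1))s$ bounding both this norm and the moduli of the eigenvalues in $\mathcal B_n$.

Let $f$ approximate $x^{2n}$ as in Lemma 6. Since $\deg f\le\ell$, we have $f(M)_{vv}=f(\tilde M)_{vv}$. By Lemma 3(a), the excluded eigenvalues contribute at most $R^{2n}N^{1/20-1+o(1)}$ to $f(M)_{vv}$. Hence

$$|\mathcal B_n-\tilde M^{2n}(v,v)|\le R^{2n}e^{-\Omega(L)}=o(\mathrm{Cat}_ns^{2n}).$$

Now $\tilde M^{2n}(v,v)=\sum_x\mathbb P_v(Y_{2n}=x)$, where $x$ ranges over the nonbacktracking paths from $v$ to itself in $\tilde T$. By Lemma 5, the empty path contributes $(1+o(1))\mathrm{Cat}_nd^{-n}$.

Every other such path lies in the graph obtained from the ball by repeatedly deleting leaves other than $v$. In that graph $\sum_w(\deg w-2)\le2r_0-2$, so all degrees are at most $2r_0+1$. There are thus at most $(2r_0+1)^j$ such paths of length $j$.

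Only even $j$ contribute. For $|x|=j$, split the walk at its first visits to the successive vertices between the root and $x$. This leaves $j$ prescribed steps and $j+1$ closed walks. By Lemma 5 and (1),

$$\mathbb P_v(Y_{2n}=x)\le\Big(\frac2d\Big)^j\sum_{k_0+\dots+k_j=n-j/2}\ \prod_{i=0}^j\frac{2\,\mathrm{Cat}_{k_i}}{d^{k_i}}\le2(j+1)\Big(\frac4{\sqrt d}\Big)^j\frac{\mathrm{Cat}_n}{d^n}.$$

The nonempty paths therefore contribute $o(\mathrm{Cat}_nd^{-n})$ in total. Since $d^{-n}\sim s^{2n}$ in this range, the proof is complete. ∎

## D Proof of Theorem 3

By Corollary 1, $\zeta_{n^\star}\ge(1-o(1))\max_n\zeta_n$ and $\zeta_{n_0}\ge1-o(1)$. Also, $n_0\ge n$ whenever $\zeta_n\ge2$. Put $x_n=N\mathrm{Cat}_ns^{2n}$ and $m_n(\theta)=\sum_jb_{n,j}\theta^j$. Then $x_{n+1}\le4s^2x_n$, and

$$\zeta_n=\frac{\sqrt N\gamma_n}{\sqrt{x_n+1+\lambda^{2n}}}\lesssim(n+1)^{3/4}2^{-n}m_n(\theta).\tag{10}$$

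The reverse inequality holds up to a constant for $n\le L/2$.

**(a)** Both $\Lambda$ and $2s/\Lambda$ are bounded away from $1$. By (2), $\gamma_n\asymp\Lambda^n$, and $\gamma_{n+1}/\gamma_n\sim\Lambda$ as $n\to\infty$. For $n\le L/2$ we get $\zeta_n\asymp(n+1)^{3/4}(\Lambda/2s)^n$, so $n^\star\to\infty$. For $n\to\infty$,

$$\frac{\zeta_{n+1}^2}{\zeta_n^2}\sim\Lambda^2\frac{1+x_n}{1+x_{n+1}}.$$

If $n<\bar n$, then $\lambda^2x_n>1/s$. The reciprocal of the right side is then at most $s+4s^2/\Lambda^2\le1-c'$. If $n\ge\bar n+1$, then $\Lambda^2x_n\le4\lambda^2x_n\le16s$. The right side is then at most $\Lambda^2+16s\le1-c'$. Hence $n^\star\in\{\bar n,\bar n+1\}$.

For $n\le2L$, we have $\log(s\lambda^2x_n)=\log N-n\log(d/4)+O(\log d)$. This gives the estimate of $\bar n$.

Finally,

$$\zeta_n\asymp\min\{(n+1)^{3/4}(\Lambda/2s)^n,\ \sqrt N\Lambda^n\}.$$

The first quantity diverges as $n\to\infty$. The second decreases geometrically and crosses $1$ at $\log N/(2\log(1/\Lambda))$, which tends to infinity. This gives the estimate of $n_0$.

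**(b)** For $n\ge3L$, we have $\zeta_n\le\sqrt N(5s/2)^n=o(1)$. Thus $n^\star\le n_0\le3L$.

First let $\theta\le1$, and put $\kappa=(1-\theta)^{-2}$. By (1), $b_{n,j}\lesssim(j+1)2^n(n+1)^{-3/2}$. Also $m_n(1)=\binom n{\lfloor n/2\rfloor}$. So (10) gives

$$\zeta_n\lesssim(n+1)^{-3/4}\min\{n+1,\kappa\}.\tag{11}$$

For even $n\le L/2$, the reverse bound follows by summing over even $j\le\min\{\sqrt n,\sqrt\kappa-1\}$. For those $j$, the estimate of $b_{n,j}$ is sharp up to a constant, and $\theta^j\ge1/e$.

It follows that $\max_n\zeta_n\gtrsim\min\{L,\kappa\}^{1/4}$. Applying (11) at $n^\star$ gives $1+n^\star\asymp\min\{L,\kappa\}$. Applying it at $n_0$ gives $1+n_0\lesssim\kappa^{4/3}$. The lower bound on $1+n_0$ is trivial for bounded $\kappa$. If $\kappa\to\infty$, then $\zeta_n\ge2$ at an even depth near $\delta\min\{L,\kappa^{4/3}\}$, for a small fixed $\delta>0$.

Now let $1\le\theta\le2$. By (1),

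$$\frac{b_{n+2,j}}{b_{n,j}}=\frac{4(n+1)(n+2)}{(n+3)^2-(j+1)^2},$$

which increases with $j$. The distributions proportional to $b_{n,\cdot}$ therefore increase stochastically along each parity class of $n$. So $m_n(\theta)/m_n(1)$ is nondecreasing along each class. For $n\le L/2$ we have $\zeta_n\asymp(n+1)^{1/4}m_n(\theta)/m_n(1)$. Comparing with a depth of the same parity near $L/2$ gives $n_0\ge n^\star\gtrsim L$. ∎

## E Proof of Proposition 1

By Lemma 2, uniformly in $n$,

$$P^ny=(\pi^\top y)\mathbf 1+\lambda_2^n(y+\mathbf e_n),\qquad\|\mathbf e_n\|_\pi\to0.\tag{12}$$

In particular $g_n\sim\lambda_2^n$. Theorem 1 and (2) then give $\lambda_2^n=(1+o(1))\Lambda^n+O(1/N)$ and $\gamma_n\sim\Lambda^n$.

**(a)** Given $A$, node $v$ is misclassified with probability

$$1-\Phi\big(z^{(0)}y_v(P^ny)_v\,\sigma/\sigma_v^{(n)}\big).$$

By (3), (12) and Theorem 2, the argument of $\Phi$ is $(1+o(1))z^{(0)}\zeta_n+o(1)$ at all but $o(N)$ nodes. Averaging over $v$ proves the claim.

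**(b)** Write $X=\frac{\mu_1+\mu_2}2\mathbf 1+\sigma(z^{(0)}y+\Xi)$, with $\Xi$ a standard Gaussian vector. Then $Z=\pi^\top\Xi/\|\pi\|_2$ is standard Gaussian. In $L^2(\pi)$, the projection of $\Xi$ on the second eigenvector of $P$ has norm $O_{\mathbb P}(N^{-1/2})$. Its projection on the later eigenvectors has norm $O_{\mathbb P}(1)$, and $P^n$ multiplies this norm by at most $(3s)^n$. Since $s=o(\lambda_2)$, equations (3) and (12) give

$$P^n(z^{(0)}y+\Xi)=\frac{Z+o_{\mathbb P}(1)}{\sqrt N}\mathbf 1+z^{(0)}\lambda_2^n(y+\mathbf e_n'),\qquad\sup_{n\ge1}\|\mathbf e'_n\|_\pi=o_{\mathbb P}(1).$$

The variable $\log|Z|$ has a bounded unimodal density, and $\log(1/\Lambda)$ is bounded away from zero. Fix a small $\delta>0$. Except with probability $O(\delta)$, no integer $n$ has $z^{(0)}\sqrt N\Lambda^n/|Z|\in[e^{-\delta},e^\delta]$.

Outside a further event of probability $o(1)$, consider any node with $|\mathbf e'_n(v)|<\delta/4$. Its centered output has the sign of $y_v$ if $n\le\tau$, and the sign of $Z$ if $n>\tau$. Uniformly in $n$, these nodes make up a fraction $1-o_{\mathbb P}(1)$ of the graph. Since the classes are balanced, letting $\delta\to0$ completes the proof. ∎
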